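# THE OPTIMAL PLACEMENT OF ONE-SIDED SUPPORTS FOR A COMPRESSED BEAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The buckling load of a uniform clamped beam with $m$ one-sided point supports is an extreme eigenvalue of a variational inequality. We ask how large it can be made by choosing the positions and sides of the supports. For given positions it is best to alternate the sides. The load then equals that of $m$ two-sided supports of which the most important one has been removed, and it can be computed by a globally convergent method with $O(m)$ operations per step. For unit length and stiffness, the square root of the optimal load is shown to be $\kappa m+\text{const}+o(1)$, where $\kappa=2.348085\ldots$ solves $\kappa\cot(\kappa/2)=2\cos^2\kappa$. The corresponding constant for two-sided supports is $\pi$. Equidistant alternating supports attain the leading term, and every nearly optimal layout is close to them in a quantitative sense.

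Subject Classifications: 49J40, 49R05, 65L15, 74G60, 74P10

## 1. Introduction

We consider an axially compressed beam of unit length and unit bending stiffness, clamped at both ends. A *layout* consists of points $0=x_0<x_1<\dots<x_m<x_{m+1}=1$, $m\ge1$, and signs $s_1,\dots,s_m\in\{-1,1\}$. It defines the cone

$$K=\{u\in H_0^2(0,1),\ s_iu(x_i)\ge0,\ i=1,\dots,m\}.\tag{1.1}$$

The layout is *alternating* if $s_{i+1}=-s_i$ for all $i$. In the model treated by Mittelmann [6, 7] the deflection $u\in K$ satisfies

$$\lambda\int_0^1u''(v-u)''\,dx\ \ge\ \int_0^1\frac{u'(v-u)'}{(1+u'^2)^{1/2}}\,dx,\qquad\forall v\in K.\tag{1.2}$$

Bifurcation from $u=0$ occurs at the largest eigenvalue $1/P(K)$ of the linearized inequality (cf. [5, 7]), where

$$P(K)=\min_{0\ne u\in K}\ \int_0^1u''^2dx\Big/\int_0^1u'^2dx\tag{1.3}$$

is the critical load. The example in [6, 7] has two supports on opposite sides, at $1/3$ and $2/3$. It is natural to ask whether such a staggered arrangement is a good one, and how much a one-sided support is worth in comparison with an ordinary one. We therefore study

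$$k_m=\sup\ P(K)^{1/2},$$

the supremum being taken over all layouts with $m$ supports.

For two-sided supports the question is classical. Courant's maximum-minimum principle [1] bounds the load by the $(m+1)$-st eigenvalue of the unsupported beam, and the square root of the optimal load lies between $\pi(m+1)$ and $\pi(m+2)$. For the location and the necessary stiffness of such supports see Olhoff and Åkesson [8]. Since two opposite one-sided supports at one point form a two-sided support, these facts place $k_m/m$ asymptotically between $\pi/2$ and $\pi$.

The work on one-sided supports known to us takes the layout as given. It concerns existence of eigenvalues and bifurcation [3, 5], smoothness of the branches under nondegeneracy assumptions [9], and their computation [6, 7]. We know of no earlier improvement of the two bounds just mentioned.

We shall see that neither is sharp. Let $\kappa=2.348085\ldots$ be the unique root in $(\pi/2,\pi)$ of

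$$\kappa\cot(\kappa/2)=2\cos^2\kappa.\tag{1.4}$$

Then, for every $m\ge1$,

$$\kappa(m+1)\ \le\ k_m\ \le\ \kappa m+2\pi.\tag{1.5}$$

Thus, in the limit of many supports, a one-sided support is worth $\kappa/\pi=0.7474\ldots$ two-sided ones. If equidistant two-sided supports are split into their halves and these are staggered evenly, the load increases asymptotically by the factor $4\kappa^2/\pi^2=2.23\ldots$.

The main difficulty is the upper bound. The critical mode has to be found among $m$ competing localized modes, each of which depends on all the positions. We add up one inequality for each mode and use a rearrangement to reduce the resulting estimate to layouts of period two.

The remaining sections are

2. The critical load for given positions
3. An algorithm for alternating supports
4. Optimal layouts
5. Proof of the chain inequality

## 2. The Critical Load for Given Positions

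When a trial load $k^2$ is fixed we stretch the beam to length $k$, so that the energy becomes

$$Q(u)=\int(u''^2-u'^2)\,dx.$$

We first recall the slope-deflection formulae (cf. [10]). On an interval of length $\ell<2\pi$ the form $Q$ is positive definite on $H_0^2$. For $\ell=2\pi$ it is semidefinite, with null function $1-\cos x$.

Let $0<\ell<2\pi$ and $t=\ell/2$. Among the functions on $[-t,t]$ which vanish at the ends and have end slopes $\theta_0,\theta_1$, the energy is minimized by

$$\frac{\theta_0-\theta_1}{2}\,\frac{\cos x-\cos t}{\sin t}+\frac{\theta_0+\theta_1}{2}\,\frac{x\sin t-t\sin x}{\sin t-t\cos t}.$$

The minimum is

$$Q_\ell(\theta_0,\theta_1)=\tfrac12a(\theta_0-\theta_1)^2+\tfrac12b(\theta_0+\theta_1)^2=p(\theta_0^2+\theta_1^2)+2q\theta_0\theta_1,\tag{2.1}$$

where

$$a=\cot t,\qquad b=(1/t-\cot t)^{-1},\qquad p=\frac{a+b}2,\qquad q=\frac{b-a}2.\tag{2.2}$$

Both $a$ and $b$ have negative derivatives with respect to $\ell$. Moreover $b>0$, $q>0$ and $ab=b/t-1$. We have $a\to\infty$ as $\ell\to0$, and $p\to-\infty$ as $\ell\to2\pi$.

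For $I\subset\{1,\dots,m\}$ let $V(I)$ be the space of all $u\in H_0^2$ with $u(x_j)=0$, $j\in I$. Write $V_i$ for the space in which only the index $i$ is omitted, and $P_i$ for the minimum of the quotient (1.3) on $V_i$. The following lemma is an oscillation result of the classical type (cf. [2]).

**Lemma 2.3.** *The minimizer of the quotient (1.3) on $V(I)$ is unique up to a factor. Its interior zeros are exactly the $x_j$, $j\in I$, and it changes sign at each of them.*

*Proof.* For $I=\emptyset$ the minimizer is $1-\cos2\pi x$. Otherwise stretch the beam so that the minimum is 1. No span between consecutive zeros prescribed by $I$ and the ends is longer than $2\pi$.

If a span had length $2\pi$, then $1-\cos x$ on this span, extended by zero, would be a minimizer. Its second derivative jumps at an interior end of the span. But minimizers are $C^2$, since $u''''+u''$ is a sum of point masses. Hence all spans are shorter than $2\pi$.

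By (2.1), the slopes of the minimizers at the $x_j$, $j\in I$, are the null vectors of a positive semidefinite tridiagonal matrix with positive off-diagonal entries. By the Perron–Frobenius theorem there is one such vector up to a factor, and its components strictly alternate in sign.

On a span $[0,\ell]$ we have $u(x)=\theta_0\psi(x)-\theta_1\psi(\ell-x)$, where

$$\psi''''+\psi''=0,\qquad\psi(0)=\psi(\ell)=\psi'(\ell)=0,\qquad\psi'(0)=1.$$

An interior zero of $\psi$ would give $\psi'$ three zeros in $(0,\ell]$. This is impossible for a nonzero function in the span of $1,\cos x,\sin x$, because $\ell<2\pi$. Hence $\psi>0$ in $(0,\ell)$, and the assertion follows. ∎

**Theorem 2.4.** *For every layout $P(K)\le\min_iP_i$, and equality holds for alternating layouts. Furthermore, let $u$ be a local minimizer of the quotient (1.3) on $K\setminus\{0\}$, and let $I=\{j,\ u(x_j)=0\}$. Then:*

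*(a) $u$ is the minimizer on $V(I)$, and every run of consecutive supports with alternating signs contains at most one support which $u$ does not touch;*

*(b) the reaction at every $x_j$, $j\in I$, is nonzero.*

*Proof.* If $v\in V_i$, then $v$ or $-v$ belongs to $K$. Hence $P(K)\le P_i$.

Now scale so that $Q(u)=0$. For $\varphi\in V(I)$ and small $|\varepsilon|$ we have $u+\varepsilon\varphi\in K$. Thus the first variation vanishes on $V(I)$, and

$$0\le Q(u+\varepsilon\varphi)=\varepsilon^2Q(\varphi).$$

So $u$ is the minimizer on $V(I)$. Let $i<j$ be untouched supports with only touched ones between them. By Lemma 2.3, $u$ changes sign $j-i-1$ times in $(x_i,x_j)$, so that $s_j=(-1)^{j-i-1}s_i$. Within an alternating run, however, $s_j=(-1)^{j-i}s_i$. This proves (a).

For an alternating layout the global minimizer therefore lies in some $V_i$, which gives $P(K)=\min_iP_i$.

The reactions $r_j$ are defined by

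$$\int(u''\varphi''-u'\varphi')\,dx=\sum_{j\in I}r_j\varphi(x_j),\qquad\varphi\in H^2_0,$$

and satisfy $s_jr_j\ge0$. Suppose $r_j=0$. Then $Q(u+\varepsilon\varphi)=\varepsilon^2Q(\varphi)$ for all $\varphi\in V(I\setminus\{j\})$, and $u+\varepsilon\varphi\in K$ for small $\varepsilon$ of a suitable sign. Hence $u$ is the minimizer on $V(I\setminus\{j\})$ as well. Since $u(x_j)=0$, this contradicts Lemma 2.3. ∎

**Remark 2.5.** By Lemma 2.3 and Theorem 2.4, simplicity of the eigenvalue on $V(I)$ and strict complementarity hold at every local minimizer, for every layout. Conditions of this kind are assumed in [6, Theorem 4.4] and in [9].

In particular, put $u=\rho w$ with $\int w''^2dx=1$ in the equation corresponding to (1.2) on $V(I)$. The implicit function theorem yields a smooth branch $(w(\rho),\lambda(\rho))$ issuing from the local minimizer. For small $\rho>0$ the reactions and the values at the untouched supports keep their signs. Hence the branch solves (1.2) with a fixed contact set.

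## 3. An Algorithm for Alternating Supports

It is convenient to write the stiffness of a rotational spring as $\cot\eta$, $0\le\eta<\pi$. The value $\eta=0$ means that the corresponding slope is fixed at zero.

A span of length $\ell\in(0,2\pi)$ with such a spring at its far end acts at its near end as a spring $\cot T_\ell(\eta)$, where $T_\ell(\eta)\in(0,\pi)$ is given by

$$\cot T_\ell(\eta)=\min_\theta\,\bigl(Q_\ell(1,\theta)+\theta^2\cot\eta\bigr)=p-\frac{q^2}{p+\cot\eta}.\tag{3.1}$$

We say that $T_\ell(\eta)$ is *defined* if $p+\cot\eta>0$. It is strictly increasing in $\ell$ and in $\eta$, and it remains defined when either is decreased.

**The algorithm for testing a load**

(3.2) Let $k>0$ be given and put $\ell_j=k(x_{j+1}-x_j)$, $j=0,\dots,m$.

1. Reject $k$ unless $\ell_{i-1}+\ell_i<2\pi$ for $i=1,\dots,m$.

2. Set $\gamma_0^-=\gamma_{m+1}^+=0$ and compute
$$\gamma_{j+1}^-=T_{\ell_j}(\gamma_j^-),\quad j=0,\dots,m-2,\qquad\quad\gamma_j^+=T_{\ell_j}(\gamma_{j+1}^+),\quad j=m,\dots,2.$$
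Reject $k$ if one of these is not defined.

3. Accept $k$ if the forms
$$Q_{\ell_{i-1}+\ell_i}(\theta_0,\theta_1)+\theta_0^2\cot\gamma_{i-1}^-+\theta_1^2\cot\gamma_{i+1}^+,\qquad i=1,\dots,m,$$
are all positive definite. Otherwise reject it.

**Lemma 3.3.** *The number $k$ is accepted if and only if $k^2<\min_iP_i$. If it is accepted, then*

$$\ell_{i-1}+\ell_i+\gamma_{i-1}^-+\gamma_{i+1}^+\le2\pi,\qquad i=1,\dots,m.\tag{3.4}$$

*On the other hand, the $i$-th conditions in steps 1 and 3 are satisfied if*

$$\ell_{i-1}+\ell_i+2\max\{\gamma_{i-1}^-,\gamma_{i+1}^+\}<2\pi.\tag{3.5}$$

*Proof.* If $Q$ is positive definite on $V_i$, the merged span $(x_{i-1},x_{i+1})$ has stretched length less than $2\pi$. Given step 1, definiteness on $V_i$ is equivalent to that of the tridiagonal form in the slopes obtained from (2.1). Step 2 is Gaussian elimination of these slopes from both ends, with pivots $p+\cot\gamma$. The form in step 3 is the remaining Schur complement. This proves the first assertion.

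For $\gamma\in[0,\pi)$ consider the arc

$$u(x)=\frac{\cos x+\cos\gamma}{1+\cos\gamma},\qquad0\le x\le\pi-\gamma.$$

It starts at height 1 with slope 0 and ends at height 0. Its energy is $-\sin\gamma\cos\gamma/(1+\cos\gamma)^2$, which is exactly cancelled by that of a spring $\cot\gamma$ at its end.

Suppose (3.4) fails. Then the arc for $\gamma_{i+1}^+$ and the reflected arc for $\gamma_{i-1}^-$ fit into the merged span and can be joined by a piece on which $u=1$. Continuing with minimal energy on both sides, we obtain $0\ne u\in V_i$ with $Q(u)=0$. This is a contradiction.

Finally, let $\gamma$ be the maximum in (3.5). For $\gamma=0$ there is nothing to prove. Otherwise the form in step 3 is at least $(\cot t+\cot\gamma)(\theta_0^2+\theta_1^2)$, where $2t=\ell_{i-1}+\ell_i$. The factor is positive for $t+\gamma<\pi$. ∎

**Remark 3.6.** For an alternating layout, Theorem 2.4 shows that (3.2) decides whether $k^2<P(K)$, using $O(m)$ arithmetic operations and evaluations of trigonometric functions. Bisection, as in the method of Wittrick and Williams [11] for the linear problem, therefore converges globally to the critical load. The lack of efficient globally convergent methods was pointed out in [6, section 6]; for alternating supports this supplies one.

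In the example of [6] we have $P_1=P_2$, which accounts for the two symmetric eigenfunctions. The equation $p(k/3)+p(2k/3)=0$ gives $k\approx8.259$ and $1/P(K)\approx0.01466$.

## 4. Optimal Layouts

We now state the main result.

**Theorem 4.1.** *Let $\kappa$ be given by (1.4).*

*(a) For all $m\ge1$ we have $\kappa(m+1)\le k_m\le\kappa m+2\pi$. The alternating layout with $x_i=i/(m+1)$ satisfies $P(K)^{1/2}>\kappa(m+1)$.*

*(b) There is an absolute constant $C$ such that every layout, with $k=P(K)^{1/2}$, satisfies*

$$\sum_{j=0}^m\bigl(k(x_{j+1}-x_j)-\kappa\bigr)^2+\#\{i,\ s_i=s_{i+1}\}\ \le\ C(\kappa m+7-k).$$

*(c) The limit of $k_m-\kappa m$ for $m\to\infty$ exists.*

**Remark 4.2.** By (b), in a layout with $P(K)^{1/2}\ge k_m-1$ the alternation is broken only a bounded number of times. For each $\varepsilon>0$, only a bounded number of its spans differ from $1/m$ by more than $\varepsilon/m$. These bounds are independent of $m$.

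By Theorem 2.4, $k_m^2$ is also the best load that $m$ two-sided supports can guarantee if any one of them may fail.

Allowing supports to coincide does not increase $k_m$. Indeed, $P(K)$ is lower semicontinuous in the positions, because normalized minimizers have a subsequence converging weakly in $H^2$ and strongly in $C^1$.

**Remark 4.3.** We do not determine the limit in (c), nor the exact optimum for general $m$. The upper bound in (a) leaves little room, however. Three alternating supports which approach the midpoint clamp it in the limit, even after one is removed. Hence $k_3\ge4\pi=3\kappa+5.52\ldots$.

Put $\gamma_*=\pi-\kappa$. At $\ell=\kappa$, equation (1.4) says that $p^2-q^2=ab=\cot^2\gamma_*$. Hence

$$T_\kappa(\gamma_*)=\gamma_*.\tag{4.4}$$

For fixed $\eta$, the angle $T_\ell(\eta)$ increases continuously from $0$ to $\pi$ as $\ell$ runs through the interval on which it is defined. Thus for $0<\gamma<\pi$ there is a unique length $L(\gamma,\eta)\in(0,2\pi)$ with $T_{L(\gamma,\eta)}(\eta)=\gamma$. We set $L(0,\eta)=0$.

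The proof of Theorem 4.1 rests on the following *chain inequality*, which is established in the next section.

**Lemma 4.5.** *There are constants $\mu,c>0$ such that for all $n\ge1$ and all $\gamma_1,\dots,\gamma_n\in[0,\pi)$, with $\gamma_{n+1}=\gamma_1$,*

$$\sum_{j=1}^nL(\gamma_j,\gamma_{j+1})\ \le\ n\kappa+2\mu\sum_{j=1}^n(\gamma_j-\gamma_*)-c\sum_{j=1}^n(\gamma_j-\gamma_*)^2.$$

*Proof of Theorem 4.1.* Take equidistant supports and $k=\kappa(m+1)$, so that all $\ell_j=\kappa$. By (4.4) and monotonicity, all angles in (3.2) are defined and less than $\gamma_*$. Hence (3.5) holds and $k$ is accepted. Theorem 2.4 gives the lower bound in (a).

Now consider any layout and any $0<k<P(K)^{1/2}$. By Theorem 2.4 and Lemma 3.3, $k$ is accepted. Put

$$\Delta=\kappa m+2\pi-k,\qquad\Gamma^+=\sum_{j=2}^{m+1}(\gamma_j^+-\gamma_*),\qquad\Sigma^+=\sum_{j=2}^{m+1}(\gamma_j^+-\gamma_*)^2.$$

Define $\Gamma^-,\Sigma^-$ in the same way from $\gamma_0^-,\dots,\gamma_{m-1}^-$.

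We apply Lemma 4.5 to the $m$ angles $\gamma_2^+,\dots,\gamma_{m+1}^+$. The closing term is $L(0,\gamma_2^+)=0$, so the left-hand side is

$$\ell_2+\dots+\ell_m=k-\ell_0-\ell_1\ge k-2\pi.$$

The same argument applies from the other end. Hence

$$c\Sigma^\pm\le\Delta+2\mu\Gamma^\pm.$$

Summing (3.4) over $i$ and using $\ell_0+\ell_m\le4\pi$, we get $\Gamma^++\Gamma^-\le2\Delta$. Therefore

$$c(\Sigma^++\Sigma^-)\le(2+4\mu)\Delta.\tag{4.6}$$

In particular $\Delta\ge0$, which proves (a).

The function $L$ is bounded, is smooth near $(\gamma_*,\gamma_*)$, and has the value $\kappa$ there. So (4.6) implies

$$\sum_{j=0}^m(\ell_j-\kappa)^2\le C_1(1+\Delta)\tag{4.7}$$

with an absolute constant $C_1$. If $s_i=s_{i+1}$, then $K$ contains, with one of its two signs, the first clamped mode of $(x_{i-1},x_{i+2})$ extended by zero. Hence

$$\ell_{i-1}+\ell_i+\ell_{i+1}\le2\pi<3\kappa,$$

and these three spans contribute at least $(3\kappa-2\pi)^2/3$ to (4.7). Each span is counted at most three times. Letting $k$ tend to $P(K)^{1/2}$ gives (b).

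For (c) we insert additional spans into a good layout. Fix $\tau\in(0,1)$ and choose $0<\varepsilon<\tau/3$ so small that

$$T_{\kappa-\tau}(\gamma_*+\varepsilon)\le\gamma_*-\varepsilon.$$

Take a layout with $m$ supports and a number $k$ with $k_m-\tau<k<P(K)^{1/2}$. By (a), $\Delta$ is bounded independently of $m$. If $m$ is large, (4.6) and (4.7) therefore give an index $j$, $3\le j\le m-2$, such that

$$|\ell_{j-1}-\kappa|,\ |\ell_j-\kappa|\le\varepsilon,\qquad|\gamma_i^\pm-\gamma_*|\le\varepsilon\quad(i=j-1,j,j+1).$$

Cut the stretched beam at the $j$-th support. Between the two copies of this support insert spans of lengths $\kappa-\tau,\kappa,\dots,\kappa,\kappa-\tau$, with $n\ge0$ spans of length $\kappa$.

The angles $\gamma^+$ are unchanged at the right copy and to the right of it. They are less than $\gamma_*$ at the inner points of the inserted block. At the left copy the new angle is at most $\gamma_*-\varepsilon\le\gamma_j^+$. Further to the left the angles are therefore defined and not larger than before. The same holds symmetrically for $\gamma^-$.

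Consequently steps 1 and 3 remain valid at all supports outside the block. At a support of the block, including the two copies, one of the following holds:

- the merged span is $2\kappa$ and both angles are less than $\gamma_*$;
- the merged span is at most $2\kappa-\tau+\varepsilon$ and both angles are at most $\gamma_*+\varepsilon$.

In both cases (3.5) holds. Giving the new layout alternating signs, we obtain

$$k_{m+n+2}\ge k+(n+2)\kappa-2\tau,\qquad n\ge0.$$

Thus $\liminf_{\nu\to\infty}(k_\nu-\kappa\nu)\ge k_m-\kappa m-3\tau$ for all large $m$. Since $\tau$ is arbitrary, (c) follows. ∎

## 5. Proof of the Chain Inequality

We first show that it suffices to consider chains of period two.

**Lemma 5.1.** *For $\gamma\le\gamma'$ and $\eta\le\eta'$ in $[0,\pi)$,*

$$L(\gamma,\eta)+L(\gamma',\eta')\le L(\gamma,\eta')+L(\gamma',\eta).$$

*Proof.* Since $L(\cdot,\eta)$ is continuous at $0$, it suffices to show that $\partial L/\partial\gamma$ is nonincreasing in $\eta$ for $\gamma>0$. Put $\ell=L(\gamma,\eta)$ and $R=\cot\gamma$. The minimum in (3.1) is attained at $\theta=-r$, where $r=(p-R)/q\ge0$. We have

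$$R=\tfrac12a(1+r)+\tfrac12b(1-r),\qquad\frac{da}{d\ell}=-\frac{1+a^2}2,\qquad\frac{db}{d\ell}=-\frac{1+b^2}2+\frac bt.$$

Differentiating (3.1) and using $ab=b/t-1$ gives

$$-\frac{\partial}{\partial\ell}\cot T_\ell(\eta)=-\frac12\frac{da}{d\ell}(1+r)^2-\frac12\frac{db}{d\ell}(1-r)^2=1+R^2-2\chi,$$

where $\chi=b(1-r)/\ell$. This expression is positive, and

$$\frac{\partial L}{\partial\gamma}=\frac1{\sin^2\gamma\,(1+R^2-2\chi)}.$$

The derivative $v$ of the minimizing function on $[0,\ell]$ satisfies $v''+v=\chi$, $v(0)=1$, $v'(0)=-R$ and $v(\ell)=-r$. The condition $\int_0^\ell v\,dx=0$ reads

$$\chi(\ell-\sin\ell)+\sin\ell-R(1-\cos\ell)=0.$$

Hence, for fixed $R$, we get $\partial\chi/\partial\ell=r/(\ell-\sin\ell)$. This is nonnegative on the whole interval $0<\ell\le L(\gamma,0)$, since $p\ge R$ there. If $\eta$ increases while $\gamma$ is fixed, then $\ell$ decreases. So $\chi$ does not increase, and neither does $\partial L/\partial\gamma$. ∎

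Next we bring (3.1) into a more useful form. For $0\le\ell<2\pi$, with the limiting values at $\ell=0$, let

$$E(\ell)=\ell\cot\frac\ell2-1,\qquad N(\ell)=-E'(\ell)=\frac{\ell-\sin\ell}{1-\cos\ell},\qquad\omega(\ell)=\arctan N(\ell).$$

Note that $E=\cos\ell+N\sin\ell$ and $\ell-N=\sin\ell-N\cos\ell$.

Let $\gamma>0$, $\ell=L(\gamma,\eta)$, $S=\gamma+\eta$ and $\sigma=\gamma-\eta$. Equation (3.1) is equivalent to

$$ab\sin\gamma\sin\eta+p\sin\sigma-\cos\gamma\cos\eta=0.$$

By (2.2) this becomes

$$\cos S=E\cos\sigma+(\ell-N)\sin\sigma=\frac{\cos(\ell-\omega-\sigma)}{\cos\omega}.\tag{5.2}$$

For fixed $\eta$, the number $\ell-\omega-\sigma$ depends continuously on $\ell$, and by (5.2) it is never a multiple of $\pi$. For small $\ell$ it lies in $(0,\pi)$: it tends to $\eta$, and if $\eta=0$ then $\gamma\sim\ell/4$ and $\omega\sim\ell/3$. Therefore

$$\ell-\sigma=A(\omega(\ell)),\qquad A(\omega)=\omega+\arccos(\cos S\cos\omega).\tag{5.3}$$

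This also holds for $\gamma=0$, $\ell=0$.

**Lemma 5.4.** *On $[0,2\pi)$ the function $N'$ is increasing with $N'(0)=1/3$, and $\omega$ is increasing and concave. For $0\le\ell\le3\pi/2$,*

$$-\omega''(\ell)\ge g(\ell):=\frac{\ell}{135}\Bigl(1+\frac{\ell^2}{30}\Bigr).$$

*Proof.* We use the expansion

$$1/t-\cot t=\sum_{n\ge1}\beta_nt^{2n-1},\qquad\beta_n=2\zeta(2n)/\pi^{2n}.$$

Here $\beta_1=1/3$, $\beta_2=1/45$, $\beta_3=2/945$, and $\beta_n/\beta_{n+1}<\pi^2\zeta(4)<11$ for $n\ge2$. The assertions on $N$ follow from $N=\sum2n\beta_nt^{2n-1}$.

Differentiation gives $-\omega''=W/G^2$, where

$$G=(\ell-\sin\ell)^2+(1-\cos\ell)^2,\qquad W=\ell^3\cos\ell-3\ell^2\sin\ell+(6\ell-2\sin\ell)(1-\cos\ell).$$

With primes denoting derivatives with respect to $\ell=2t$, we have

$$G=4t^2(1+U)\sin^2t,\qquad G'=8t\sin^2t,\qquad W'=4(1-\cos\ell)^2-\ell^3\sin\ell=16J\sin^4t,$$

where

$$U=(1/t-\cot t)^2=\sum_{n\ge2}(2n+1)\beta_nt^{2n-2},\qquad J=1-\frac{t^3\cos t}{\sin^3t}=\sum_{n\ge1}n(2n+1)\beta_{n+1}t^{2n+2}.$$

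These two series result from differentiating that of $\cot t$ once and twice. Since $W(0)=0$ and $J>0$, the function $\omega$ is concave.

It remains to prove $W'\ge(gG^2)'$ for $t\le3\pi/4$. This inequality is

$$135J\ge t^4(9+10U+U^2)+\tfrac2{15}t^6(11+14U+3U^2).$$

In this range $U\le(1+4/(3\pi))^2<2.1$. So the right-hand side is at most

$$9t^4+12.1\,t^4U+1.5\,t^6+2.8\,t^6U.$$

We compare the coefficients with those of $135J$. The coefficients of $t^4$ agree. For $t^6$ we have $20/7>12.1/9+1.5$. For $t^{2n+2}$, $n\ge3$, division by $(2n+1)\beta_n$ shows that it suffices to have

$$\frac{135n}{11}\ge12.1+30.8\,\frac{2n-1}{2n+1},$$

which is true. ∎

We now define the constant $\mu$. Let $Y(S)=L(S/2,S/2)$. By (5.2),

$$E(Y(S))=\cos S,\qquad Y'=\frac{\sin S}{N(Y)}.$$

It follows that $Y''<0$ on $[\pi/2,\pi)$. Put $S_*=2\gamma_*=1.58701\ldots>\pi/2$. Then $Y(S_*)=\kappa$ by (4.4), and we set

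$$\mu=Y'(S_*)=1.0402\ldots,\qquad y_0=Y(\pi/2)=2.33112\ldots.$$

Thus $E(y_0)=0$, and $N(y_0)=0.9510\ldots$.

**Lemma 5.5.** *There is $c_0>0$ such that for all $\gamma,\eta\in[0,\pi)$, with $S=\gamma+\eta$,*

$$\tfrac12\bigl(L(\gamma,\eta)+L(\eta,\gamma)\bigr)\le\kappa+\mu(S-S_*)-c_0\bigl((\gamma-\gamma_*)^2+(\eta-\gamma_*)^2\bigr).$$

*Proof.* Write the two lengths as $y\pm D$, $0\le D\le y$. Put

$$\omega(y\pm D)=w\pm d,\qquad\bar w=\omega(y),\qquad\varepsilon=\bar w-w,\qquad z=\cos S.$$

Adding the two equations (5.3), we obtain

$$y=\tfrac12\bigl(A(w+d)+A(w-d)\bigr).\tag{5.6}$$

Since $A\le\pi$, we have $y\le\pi$. Also

$$\varepsilon=-\frac12\int_0^D(D-\xi)\bigl(\omega''(y+\xi)+\omega''(y-\xi)\bigr)\,d\xi\ge0.\tag{5.7}$$

Let $\Theta=\kappa+\mu(S-S_*)-y$. As $\gamma$ and $\eta$ are bounded, a positive constant lower bound for $\Theta$ suffices in any of the following cases.

*Case 1: $S\ge2.4$.* Here $\Theta\ge3.19-\pi>0$.

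*Case 2: $\pi/2\le S\le2.4$.* Now $-3/4\le z\le0$, and on $[0,\pi/2)$

$$A'=1+\frac{z\sin\omega}{(1-z^2\cos^2\omega)^{1/2}}\in[\tfrac14,1],\qquad A''=\frac{z(1-z^2)\cos\omega}{(1-z^2\cos^2\omega)^{3/2}}\le0.$$

From (5.6) we get

$$\pi/2\le A(0)\le y\le A(w)\le A(\bar w)-\varepsilon/4.$$

The function $F(\ell)=\ell-A(\omega(\ell))$ satisfies $2/3\le F'\le1$, and $F(Y(S))=0$ by (5.3). Hence $y\le Y(S)-\varepsilon/4$.

Since $\pi/2\le y\le\pi$, Lemma 5.4 gives $-\omega''(y+\xi)\ge g(\pi/2)$ for $0\le\xi\le\pi/2$. Thus (5.7) yields $\varepsilon\ge c_1D^2$ with an absolute $c_1>0$. Subtracting the two equations (5.3) gives

$$2|\gamma-\eta|=|F(y+D)-F(y-D)|\le2D.$$

Finally, $Y''$ is bounded above by a negative constant on $[\pi/2,2.4]$. Altogether

$$\Theta\ge c_2\bigl((S-S_*)^2+(\gamma-\eta)^2\bigr),\qquad c_2>0,$$

as required.

*Case 3: $S<\pi/2$.* We claim that

$$y\le y_0-\mu(\pi/2-S).\tag{5.8}$$

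This gives $\Theta\ge\kappa+\mu(\pi/2-S_*)-Y(\pi/2)$, which is a positive constant by the strict concavity of $Y$.

Suppose that (5.8) fails. Then $y>y_0-\mu\pi/2>0.69$. The two numbers $\arccos(z\cos(w\pm d))$ lie in $[0,\pi/2)$, and by (5.6) their mean is $y-w$. Concavity of the cosine gives $z\cos w\cos d\le\cos(y-w)$, that is,

$$z\cos d\le E(y)-(\tan\bar w-\tan w)\sin y.\tag{5.9}$$

In particular $E(y)>0$, so that $y<y_0$. Since $0.96\mu<1$, the failure of (5.8) also implies

$$z>Z(y):=\sin\bigl(0.96(y_0-y)\bigr).$$

As $2y_0<3\pi/2$, the estimate of Lemma 5.4 is available on $[0,2y]$. Put $\vartheta=D^2/y^2\in[0,1]$. From $\omega'(\ell)\le1/3-\ell^2/270$ we obtain $d\le\frac D3(1-y^2/90)$. Hence

$$\cos d\ge1-\vartheta+\vartheta X(y),\qquad X(y):=1-\tfrac1{18}\bigl(y-y^3/90\bigr)^2.$$

From (5.7) and the convexity of $g$ we obtain

$$\varepsilon\ge\tfrac12g(y)D^2=\vartheta\,h(y),\qquad h(y):=\frac{y^3}{270}\Bigl(1+\frac{y^2}{30}\Bigr).$$

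Concavity of $\omega$ gives

$$w\ge\tfrac12\omega(2y)\ge\frac{\omega(3\pi/2)}{3\pi/2}\,y\ge0.296\,y,\qquad\bar w\ge\frac{\omega(y_0)}{y_0}\,y\ge0.326\,y.$$

Since $\cos^{-2}$ is convex, it follows that $\tan\bar w-\tan w\ge\varepsilon/\cos^2(0.31y)$. On $[1.5,y_0]$ the function $\sin y-1.24\cos^2(0.31y)$ is concave, with end values greater than $0.006$ and $0.02$. Consequently

$$(\tan\bar w-\tan w)\sin y\ge B\varepsilon,$$

where $B=0$ for $y\le1.5$ and $B=1.24$ for $y>1.5$. Inserting these estimates into (5.9), we find

$$(1-\vartheta)\bigl(Z(y)-E(y)\bigr)+\vartheta\,\Phi_B(y)<0,\qquad\Phi_B:=ZX+Bh-E.\tag{5.10}$$

We show that both terms in (5.10) are nonnegative. On $[0.69,y_0]$ we have

$$Z\ge0,\quad Z''\le0,\quad|Z'|\le0.96,\qquad X>0,\quad X''\le0,\quad|X'|\le0.26,$$

$$1.24\,h''\le0.104,\qquad-E''=N'\le N'(y_0)<0.593.$$

Hence $\Phi_B''\le1.2$ for both values of $B$. On an interval of length $\delta$, the function $\Phi_B$ is therefore at least the smaller of its end values minus $0.15\,\delta^2$.

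| $B$ | 0 | 0 | 0 | 1.24 | 1.24 | 1.24 | 1.24 | 1.24 | 1.24 | 1.24 |
|---|---|---|---|---|---|---|---|---|---|---|
| $y$ | 0.69 | 1.2 | 1.5 | 1.5 | 1.7 | 1.8 | 1.9 | 2.0 | 2.1 | $y_0$ |
| $\Phi_B(y)$ | .053 | .062 | .020 | .037 | .015 | .007 | .004 | .006 | .015 | .068 |

*Table 1. Values of the elementary function $\Phi_B$, rounded down.*

On the eight intervals of Table 1, the amounts $0.15\,\delta^2$ are at most

$$.040,\quad.014,\quad.006,\quad.0015,\quad.0015,\quad.0015,\quad.0015,\quad.009.$$

Thus $\Phi_0>0$ on $[0.69,1.5]$ and $\Phi_{1.24}>0$ on $[1.5,y_0]$.

For $y\le1.5$ we also have $Z-E\ge\Phi_0>0$. For $1.5\le y\le y_0$ put $\delta=y_0-y<1$. Since $N'\ge1/3$,

$$E(y)=\int_y^{y_0}N\,d\ell\le N(y_0)\delta-\delta^2/6\le0.96\,\delta-\delta^3/6\le Z(y).$$

This contradicts (5.10) and proves (5.8). ∎

*Proof of Lemma 4.5.* Let $\gamma_{(1)}\le\dots\le\gamma_{(n)}$ be the increasing rearrangement of the angles. We use the exchange argument behind the rearrangement inequality of Lorentz [4]. By Lemma 5.1, interchanging the second arguments of two similarly ordered pairs does not decrease the sum of the values of $L$. Finitely many such interchanges lead to the opposite ordering. Therefore

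$$\sum_{j=1}^nL(\gamma_j,\gamma_{j+1})\le\sum_{j=1}^nL(\gamma_{(j)},\gamma_{(n+1-j)})=\sum_{j=1}^n\tfrac12\bigl(L(\gamma_{(j)},\gamma_{(n+1-j)})+L(\gamma_{(n+1-j)},\gamma_{(j)})\bigr).$$

Applying Lemma 5.5 to each term gives the assertion with $c=2c_0$. ∎
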